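# Geometric Partial Matching by Round-Robin Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the running-time bounds of Agarwal and Xiao for minimum-cost size-$k$ matching between two planar sets of at most $n$ points each, under Euclidean distance. A greedy matching followed by $\lfloor\log_2 k\rfloor+1$ rounds of nearest-neighbor picks selects $O(k\log k)$ points that contain an optimal solution. On so few points, classical assignment algorithms suffice. The resulting expected times, in the real-RAM model, are $O(n\operatorname{polylog} n+k^2\operatorname{polylog} k)$ for an exact solution and $O(n\operatorname{polylog} n+k^{3/2}\operatorname{polylog} k\cdot\log(1/\varepsilon))$ for a $(1+\varepsilon)$-approximation with $0<\varepsilon\le 1/2$. The only black box is the dynamic closest-pair structure that the original proof also uses.

## 1 Introduction

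Let $A$ be a set of $r$ red points and $B$ a set of $n\ge r$ blue points in the plane, and let $1\le k\le r$. The *geometric partial matching* problem asks for $k$ disjoint red–blue pairs of minimum total Euclidean length.

Agarwal and Xiao [3] solve this problem exactly in $O((n+k^2)\operatorname{polylog} n)$ time. Their main theorem is a $(1+\varepsilon)$-approximation in $O((n+k\sqrt k)\operatorname{polylog} n\log(n/\varepsilon))$ time. The completed version of their work, with Chang [1], contains the simplest proof we know of. It implements the unit-capacity flow algorithm of Goldberg *et al.* [8], which, like that of Ramshaw and Tarjan [12], needs $O(\sqrt k)$ phases per cost scale.

The difficulty in that proof is that a phase may spend only $O(k\operatorname{polylog} n)$ time on a network with $\Theta(n)$ vertices. Vertices that carry no flow are therefore bypassed by three kinds of shortcut paths, each with its own data structure. These structures are rewound after every search, and potentials are updated lazily or reconstructed on demand.

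### 1.1 Contributions

We avoid this difficulty by discarding all but $O(k\log k)$ points at the outset. After that, a search can afford to build its data structure from scratch and visit every vertex. The proof needs no flow network, blocking flows, shortcut paths, rewinding, or lazy potentials.

As in [1, 3], we work in the real-RAM model and use the data structure of Kaplan *et al.* [9]. That structure is randomized, so running times are expected. The guarantees on the output always hold.

Section 3 describes the selection and pads the selected points to a perfect matching instance. Running the Hungarian algorithm on this instance (Section 4) gives the exact bound.

**Theorem 1.1.** *For planar point sets $A,B$ with $1\le k\le |A|\le |B|=n$ and Euclidean costs, a minimum-cost matching of size $k$ can be computed in $O(n\operatorname{polylog} n+k^2\operatorname{polylog} k)$ expected time.*

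Adding an auction (Section 5) gives the main theorem.

**Theorem 1.2.** *In the same setting, for $0<\varepsilon\le 1/2$, a matching of size $k$ whose cost is at most $1+\varepsilon$ times the minimum can be computed in $O(n\operatorname{polylog} n+k^{3/2}\operatorname{polylog} k\cdot\log(1/\varepsilon))$ expected time.*

For larger $\varepsilon$, use $\varepsilon=1/2$. These statements imply Theorems 1.1 and 1.2 of [3], and the term in $n$ no longer depends on $\varepsilon$. Nothing is assumed about the spread of the points. Section 5.4 extends both theorems to fixed powers of $L_p$ distances, given the corresponding closest-pair structure. We do not treat the transportation problem, for which [3] announces a separate result.

**Earlier ideas.** The closest precedent for our selection step is due to Asinowski, Keszegh, and Miltzow [4]. They prove that when $m$ agents rank houses, at most $m(\ln m+1)$ houses occur in Pareto optimal matchings. Their argument counts these houses but gives no fast way to find them. We use the same exchange property (their Observation 6) to show that round-robin picking captures an optimal solution. We have not seen this argument (Lemma 3.1) elsewhere.

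The remaining ingredients are known, and we include their proofs so that the whole argument can be checked here. Using a greedy matching as a vertex cover and padding with dummy vertices are folklore. Section 4 is the Hungarian method [10], implemented with geometric searching as in [2, 15]. Section 5 is the Orlin–Ahuja hybrid [11] of Bertsekas's auction [5] and shortest paths, whose $\sqrt N$ analysis parallels that of Gabow and Tarjan [7]. Sharathkumar and Agarwal [14] earlier combined cost scaling with weighted nearest neighbors for perfect matching. Lemma 5.2 is a crude partial-matching analogue of the Reingold–Tarjan bound for greedy matching [13].

## 2 Preliminaries

### 2.1 Matching

We write $c(a,b)=\|a-b\|$, and $c(M)$ for the total cost of a matching $M$. The set of endpoints of $M$ is $V(M)$, and the two endpoints of an edge of $M$ are *mates*. The minimum cost of a size-$k$ matching between $A$ and $B$ is $\mathrm{OPT}$. An *augmenting path* for $M$ joins two unmatched vertices and alternates between edges outside and inside $M$. Taking the symmetric difference $\oplus$ with such a path enlarges $M$ by one edge. Ties may be broken arbitrarily throughout, and $\operatorname{polylog} m$ means $\log^{O(1)}(m+1)$.

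### 2.2 Potentials

Consider a complete bipartite graph with sides $X$ and $Y$, each of size $N$, and costs $c\ge0$. A *potential* is any function $\pi:Y\to\mathbb R$. We store only its values on $Y$. Its values on $X$, and the *reduced costs*, are always defined by

$$\pi(x):=\min_{y\in Y}\big(c(x,y)+\pi(y)\big),\qquad c_\pi(x,y):=c(x,y)-\pi(x)+\pi(y).$$

Thus $c_\pi\ge0$ automatically. A matching is *$\delta$-optimal for $\pi$* if each of its edges has reduced cost at most $\delta$.

**Lemma 2.1.** *If $M$ and $M'$ are perfect matchings and $M$ is $\delta$-optimal for $\pi$, then $c(M)\le c(M')+N\delta$.*

*Proof.* Both matchings cover every vertex once, so the potentials cancel and $c(M)-c(M')=c_\pi(M)-c_\pi(M')\le N\delta$. ∎

### 2.3 Closest pairs

We use one external result, the dynamic *bichromatic closest pair* (BCP) structure. It combines the weighted nearest-neighbor structure of Kaplan *et al.* with a reduction of Eppstein.

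**Theorem 2.2 ([9], with [6]).** *Two sets $P,Q$ of at most $m$ planar points with real weights $\omega$ can be maintained under insertions and deletions, together with a pair $(p,q)\in P\times Q$ minimizing $\omega(p)+\|p-q\|+\omega(q)$, in $O(\operatorname{polylog} m)$ amortized expected time per operation.*

Taking $P$ to be a single point gives weighted nearest-neighbor queries.

We may also allow *dummy* vertices, which have cost $0$ to everything. The best pair involving a dummy consists of the lightest dummy on one side and the lightest vertex on the other. Four heaps maintain these two candidates, which we compare with the best pair of actual points.

## 3 Reduction to a small perfect matching problem

### 3.1 Selecting the points

All points are initially unmarked.

**Algorithm 1** Selection

```
1: function SELECT(A, B, k)
2:     repeat min(2k, r) times
3:         mark a closest pair of unmarked points a ∈ A, b ∈ B
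4:     S ← the set of marked points
5:     repeat ⌊log₂ k⌋ + 1 times                       ▷ one round
6:         for each s ∈ S in turn
7:             mark the unmarked point of the other color nearest to s, if any
8:     return the marked sets A′ ⊆ A and B′ ⊆ B
```

We call the pairs chosen in line 3 *greedy pairs*, and the points of $S$ *seeds*. There are at most $4k$ seeds, so $|A'|+|B'|\le 4k(\lfloor\log_2k\rfloor+2)$. The procedure uses $O(n)$ insertions and $O(k\log k)$ further BCP operations, all with zero weights. It therefore takes $O(n\operatorname{polylog} n)$ time.

**Lemma 3.1.** *Some minimum-cost size-$k$ matching between $A$ and $B$ uses only marked points.*

*Proof.* Number the points in the order in which they are marked, putting the unmarked points last. Among the minimum-cost size-$k$ matchings, let $M$ minimize the sum of the numbers of its endpoints.

*Every edge of $M$ contains a seed.* Suppose that $e\in M$ does not. Then line 3 did not exhaust $A$, so it ran $2k$ times. The pair $e$ was available each time, so each of the $2k$ disjoint greedy pairs costs at most $c(e)$. At most $2k-2$ of them touch $M\setminus\{e\}$. Replacing $e$ by one that does not touch it lowers the sum of numbers without raising the cost, a contradiction.

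*Each round marks at least half of the unmarked points of $V(M)$.* Let $U_i$ be the set of points of $V(M)$ still unmarked after $i$ rounds. Let $i\ge1$ and $v\in U_i$. Since $v$ is not a seed, its mate $s$ is. In round $i$, the point $v$ was available to $s$. Hence $s$ marked a point $w$ of the same color as $v$, numbered before $v$, with $\|s-w\|\le\|s-v\|$.

We must have $w\in V(M)$, since otherwise rematching $s$ to $w$ would contradict the choice of $M$. So $w\in U_{i-1}\setminus U_i$. Distinct points $v$ have distinct mates, and these mark distinct points $w$. Therefore

$$|U_i|\le|U_{i-1}|-|U_i|.$$

Since $|U_0|\le k$, we get $|U_i|\le k/2^i$, which is less than $1$ after the last round. ∎

### 3.2 Padding

Form $X$ by adding $|B'|-k$ dummies to $A'$, and form $Y$ by adding $|A'|-k$ dummies to $B'$. Let $H$ be the complete bipartite graph on $X$ and $Y$, in which every edge touching a dummy costs $0$. Each side has

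$$N=|A'|+|B'|-k=O(k\log k)$$

vertices.

A size-$k$ matching between $A'$ and $B'$ extends to a perfect matching of $H$ of equal cost, by matching the leftover points to dummies. Conversely, a perfect matching of $H$ matches at most $|A'|-k$ points of $A'$ to dummies. It thus has at least $k$ edges in $A'\times B'$, and any $k$ of them cost no more than the whole matching. Together with Lemma 3.1, this gives the following.

**Corollary 3.2.** *The minimum cost of a perfect matching in $H$ is $\mathrm{OPT}$. From any perfect matching of $H$ we obtain, in $O(N)$ time, a size-$k$ matching between $A$ and $B$ of no greater cost.*

## 4 Matching with the Hungarian algorithm

The following step, which we call AUGMENT, is used for both theorems.

**Lemma 4.1.** *Let $\delta\ge0$, and let $M$ be a non-perfect matching of $H$ that is $\delta$-optimal for $\pi$. In $O(N\operatorname{polylog} N)$ time we can compute a potential $\pi'$ and a matching of size $|M|+1$ that is $\delta$-optimal for $\pi'$.*

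*Proof.* Form a directed graph with an arc $x\to y$ of length $c_\pi(x,y)$ for every $(x,y)\in X\times Y$, and an arc $y\to x$ of length $0$ for every $(x,y)\in M$. Let $d(v)$ be the distance to $v$ from the set of unmatched vertices of $X$. All these distances are finite. Let $\Pi$ be a simple shortest path from that set to some unmatched vertex of $Y$. It is an augmenting path. Return $M\oplus\Pi$ and the potential $\pi'(y):=\pi(y)-d(y)$.

For every pair $(x,y)$ we have $d(y)\le d(x)+c_\pi(x,y)$, which rearranges to $c(x,y)+\pi'(y)\ge\pi(x)-d(x)$. Minimizing over $y$ gives $\pi'(x)\ge\pi(x)-d(x)$, and so

$$c_{\pi'}(x,y)\le c_\pi(x,y)+d(x)-d(y).$$

The right side is $0$ for an arc $x\to y$ of $\Pi$. It is at most $\delta$ for $(x,y)\in M$, because the only arc into $x$ is $y\to x$, so that $d(x)=d(y)$. Hence $M\oplus\Pi$ is $\delta$-optimal for $\pi'$.

To compute $d$ and $\Pi$, first evaluate $\pi$ on $X$ with $N$ nearest-neighbor queries. Then run Dijkstra's algorithm with a fresh BCP structure. The set $P$ holds the settled vertices $x\in X$, initially the unmatched ones, with weights $d(x)-\pi(x)$. The set $Q$ holds the unsettled vertices $y\in Y$ with weights $\pi(y)$. The closest pair minimizes $d(x)+c_\pi(x,y)$, so it gives the next vertex $y$ to settle, along with its distance and predecessor. We delete $y$ from $Q$. If $y$ has a mate, we settle the mate at the same distance and insert it into $P$. This takes $O(N)$ BCP operations in total. ∎

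*Proof of Theorem 1.1.* Construct $H$. Starting from the empty matching and $\pi=0$, call AUGMENT $N$ times with $\delta=0$. By Lemma 2.1 the result is a minimum-cost perfect matching of $H$, and Corollary 3.2 turns it into an optimal size-$k$ matching. The time is $O(n\operatorname{polylog} n+N^2\operatorname{polylog} N)$, where $N=O(k\log k)$. ∎

## 5 Matching with the Orlin–Ahuja algorithm

### 5.1 Algorithm description

The approximation algorithm repeatedly halves $\delta$, and each value of $\delta$ is a *scale*. In each scale an auction matches all but $O(\sqrt N)$ vertices, and AUGMENT matches the rest. Let $G_j$ consist of the first $j$ greedy pairs, and let $\Gamma:=c(G_k)$.

**Algorithm 2** Cost scaling

```
1: function SCALE(H, ε)
2:     M ← G_k, extended to a perfect matching of H using the dummies
3:     π ← 0;  δ ← Γ
4:     while Nδ > εΓ/k
5:         δ ← δ/2
6:         (M, π) ← AUCTION(π, δ)
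7:         while M is not perfect
8:             (M, π) ← AUGMENT(M, π)
9:     return M
```

The analysis rests on two lemmas, proved in Sections 5.2 and 5.3.

**Lemma 5.1.** *Let $\delta>0$, and suppose that some perfect matching $M_0$ of $H$ is $2\delta$-optimal for $\pi_0$. In $O(N^{3/2}\operatorname{polylog} N)$ time, AUCTION$(\pi_0,\delta)$ returns a potential $\pi$ and a matching of size at least $N-3\sqrt N$ that is $\delta$-optimal for $\pi$.*

**Lemma 5.2.** $\Gamma\le k\cdot\mathrm{OPT}$.

*Proof of Theorem 1.2.* Construct $H$ and run SCALE. Whenever line 4 is reached, $M$ is perfect and $\delta$-optimal for $\pi$. This holds initially, because $\pi(x)\ge0$ on $X$ gives $c_\pi(x,y)\le c(x,y)\le\Gamma$ for each $(x,y)\in M$. Lemmas 5.1 and 4.1 preserve it. At termination, Lemma 2.1, Corollary 3.2, and Lemma 5.2 give

$$c(M)\le\mathrm{OPT}+N\delta\le\mathrm{OPT}+\varepsilon\Gamma/k\le(1+\varepsilon)\,\mathrm{OPT}.$$

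Corollary 3.2 then yields the size-$k$ matching.

There are at most $\lceil\log_2(Nk/\varepsilon)\rceil$ scales. Each has one auction and at most $3\sqrt N$ calls to AUGMENT, so it takes $O(N^{3/2}\operatorname{polylog} N)$ time. Substituting $N=O(k\log k)$ and adding the time for SELECT gives the stated bound. ∎

### 5.2 AUCTION

An unmatched vertex $x$ *bids* by taking its cheapest neighbor and raising that neighbor's potential by $\delta$. It gives up once its own potential has risen by $L\delta$, where $L:=\lceil\sqrt N\rceil$.

**Algorithm 3** Auction

```
1: function AUCTION(π₀, δ)
2:     M ← ∅;  π ← π₀;  F ← X
3:     while F ≠ ∅
4:         remove any x from F
5:         if π(x) < π₀(x) + Lδ                        ▷ otherwise x gives up
6:             y ← a vertex of Y minimizing c(x, y) + π(y)
7:             if y has a mate x′, remove (x′, y) from M and add x′ to F
8:             add (x, y) to M;  π(y) ← π(y) + δ
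9:     return (M, π)
```

*Proof of Lemma 5.1.* Potentials on $Y$ never decrease, so neither do those on $X$. When $(x,y)$ enters $M$, its reduced cost is $0$ before the increase in line 8 and at most $\delta$ after it. While the edge remains in $M$, the value $\pi(y)$ is fixed, so the reduced cost cannot grow. Thus $M$ is always $\delta$-optimal for $\pi$.

Let $\Delta:=\pi-\pi_0$ on $X\cup Y$. Every pair $(x,y)$ satisfies

$$\Delta(x)-\Delta(y)=c_{\pi_0}(x,y)-c_\pi(x,y).\tag{1}$$

*Running time.* Just before $x$ bids on $y$ we have $c_\pi(x,y)=0$, so (1) gives $\Delta(y)\le\Delta(x)<L\delta$. Each bid on $y$ raises $\Delta(y)$ by $\delta$, so $y$ receives at most $L$ bids. Each bid adds at most one vertex to $F$, so there are at most $N+NL$ iterations. We keep $Y$ in a BCP structure with weights $\pi$ and tabulate $\pi_0$ on $X$ at the start. Each iteration then takes $O(1)$ BCP operations.

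*Size.* Consider the final state. By (1), the difference $\Delta(x)-\Delta(y)$ is at most $2\delta$ on edges of $M_0$ and at least $-\delta$ on edges of $M$. A vertex of $Y$ stays matched once it receives a bid, so $\Delta(y)=0$ for every unmatched $y$. Summing over $M_0$ and then over $M$ gives

$$\sum_{x\in X}\Delta(x)\;\le\;\sum_{y\in Y}\Delta(y)+2N\delta\;\le\sum_{x\in X\cap V(M)}\Delta(x)+3N\delta .$$

So the values $\Delta(x)$ of the unmatched vertices of $X$ sum to at most $3N\delta$. Each of these vertices has given up, and hence has $\Delta(x)\ge L\delta$. There are therefore at most $3N/L\le3\sqrt N$ of them. ∎

### 5.3 The initial scale

*Proof of Lemma 5.2.* Let $M^*$ be any size-$k$ matching between $A$ and $B$, and put $s_j:=c(G_j)+c(M^*)$. For $0\le j<k$, the symmetric difference $G_j\oplus M^*$ contains $k-j$ vertex-disjoint augmenting paths for $G_j$. Their total length is at most $s_j$, so one of them has length at most $s_j/(k-j)$.

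The ends of this path are a red and a blue point outside $V(G_j)$. By the triangle inequality they are within distance $s_j/(k-j)$, so the next greedy pair is no longer than this. Hence

$$s_{j+1}\le s_j\cdot\frac{k-j+1}{k-j}.$$

The product telescopes to $s_k\le(k+1)s_0$. Since $s_0=c(M^*)$ and $s_k=\Gamma+c(M^*)$, we get $\Gamma\le k\,c(M^*)$. ∎

### 5.4 Other costs

The results of [1] are stated for costs $c(a,b)=\|a-b\|_p^q$ with fixed $p,q\ge1$, using the version of Theorem 2.2 for those costs. Given that data structure, our two theorems extend as well, because only Lemma 5.2 uses any property of the costs other than nonnegativity.

Write $\ell(M)$ for the total $L_p$ length of a matching $M$, and let $M^*$ be optimal for $c$. The greedy pairs for $c$ are also greedy pairs for $\ell$, so the proof of Lemma 5.2 gives $\ell(G_k)\le k\,\ell(M^*)$. By Hölder's inequality,

$$\Gamma\le\ell(G_k)^q\le k^q\,\ell(M^*)^q\le k^{2q-1}\,\mathrm{OPT}.$$

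It therefore suffices to replace $k$ by $k^{2q-1}$ in line 4 of SCALE, which adds $O(\log k)$ scales.
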